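\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\htanh}{htanh}
\DeclareMathOperator{\dist}{dist}

\title{The Largest Regularity Radius of Weighted Wirtinger Flows\\ for Real Gaussian Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many solvers for $m$ quadratic equations $y_i=(a_i^Tx)^2$ in $n$ unknowns move along a weighted sum of the vectors $a_i$. Their convergence is usually proved by checking a regularity condition on a ball around $x$. We ask how large this ball can be when the weights are arbitrary functions of the estimate $z$, the products $a_i^Tz$ and the data $y_i$. For a fixed unit signal, noiseless real Gaussian measurements and $m/n\to\delta>1$, we prove that the best radius $r_*$ satisfies $r_*(1-r_*)^{-2/3}\asymp\delta-1$. For $\delta$ above a universal constant we determine $r_*$ exactly, as the value of a variational problem for scalar random variables. A hard tanh weight attains the optimal order at every $\delta>1$. The obstruction is a point at which any given weighted direction is nearly orthogonal to the error. For $1<\delta\le1.7$, a range in which tanh Wirtinger flow has been reported to succeed, no weight is regular on a ball that reaches a spectral initializer with fixed bounded preprocessing.
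\end{abstract}

\section{Introduction}

Phase retrieval asks for a signal $x\in\R^n$ given $y_i=(a_i^Tx)^2$, $i=1,\dots,m$. Wirtinger flow \cite{cls} starts from a spectral estimate and runs gradient descent. Its analysis rests on a \emph{regularity condition}: throughout a ball around $x$, the search direction has length comparable to the error and makes a uniformly acute angle with it. Later methods kept this scheme and changed the weight of each measurement, by truncation \cite{cc,taf}, reweighting \cite{raf} or perturbation \cite{paf}. They need $O(n)$ Gaussian measurements, with an unspecified constant and a small radius such as $\|x\|/10$. Luo and Zhang \cite{lz} derived a tanh weight from the likelihood of the missing signs. For large $m/n$ their regularity region is the ball $\|z-x\|\le\|x\|$ minus a corner that begins at relative distance $0.6$. They report recovery rates of about $60\%$ at $m/n=1.5$ and at least $97\%$ at $m/n=1.7$, and they ask for criteria by which to compare flows.

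We take the regularity radius as the criterion and optimize it over all weights. The limitations known to us are of other kinds. Liu, Wang and Wu \cite{lww}, whose question is closest to ours, show that one-point convexity of the quartic loss fails when $m=o(n\log n)$. Maillard, Bonnaire and Biroli \cite{mbb} study the critical points of a given loss at fixed $m/n$. Celentano, Montanari and Wu \cite{cmw} bound the accuracy of first order methods after finitely many steps by that of approximate message passing (AMP), whose threshold here is $m/n\approx1.13$ \cite{bkmmz}. None of these gives the best radius available to an arbitrary weight.

We make four contributions, all for a fixed unit signal and noiseless real Gaussian measurements with $m/n\to\delta>1$. 1) We construct points at which no choice of weights and step size makes appreciable progress toward $x$. 2) We show that the best radius $r_*(\delta)$ has order $\delta-1$ near $\delta=1$, and that $1-r_*(\delta)$ has order $\delta^{-3/2}$ for large $\delta$. Thus regularity on a ball of radius $r<1$ needs, and is achieved with,
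\[
m-n\asymp\frac{r}{(1-r)^{2/3}}\,n
\]
extra measurements. A hard tanh weight attains this order, and it shrinks the corner excluded in \cite{lz} to a set of diameter $O(1/\delta)$. 3) For $\delta$ above a universal constant we find $r_*(\delta)$ exactly. 4) We show that spectral initialization followed by regularity on a ball cannot prove recovery at $\delta\le1.7$, whatever the weights.

Section~\ref{sec:def} defines the flows and the variational problem, and Section~\ref{sec:num} evaluates two examples. Section~\ref{sec:main} gives the results, and Section~\ref{sec:end} discusses their scope. The longer proofs are in the appendices.

\section{Weighted Flows and Calibrated Points}\label{sec:def}

The matrix $A\in\R^{m\times n}$ has independent rows $a_i\sim\mathcal N(0,I)$, the signal $x$ is a deterministic unit vector, and $m/n\to\delta>1$. We write $s=Ax$, $b=|s|$ (entrywise) and $t=Az$. The \emph{coordinates} of $z$ are $\alpha=\langle z,x\rangle$ and $\sigma=\|z-\alpha x\|$, so that
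\[
\|z-x\|=d(\alpha,\sigma):=\sqrt{(1-\alpha)^2+\sigma^2}.
\]
In scalar expectations, $S$ and $G$ are independent standard normals and $b=|S|$. ``With high probability'' (whp) means with probability tending to one. Whp $\|A\|\le2\sqrt m$.

A \emph{rule} is a measurable map $\Psi(z,t,b)\in\R^m$, one for each $m$ and $n$. It defines the direction
\[
g(z)=\frac1m\sum_{i=1}^m\Psi_i(z,Az,b)\,a_i .
\]
This covers the directions of TanhWFQ and TanhWFL, and that of RTanhWFL at each iteration \cite{lz}. It also covers truncations that use $\|z\|$ or the mean or median residual. A rule is \emph{regular} on a set if there are constants $c,C>0$, independent of $n$, such that whp
\begin{equation}\label{eq:rc}
\langle g(z),z-x\rangle\ge c\|z-x\|^2,\qquad\|g(z)\|\le C\|z-x\|
\end{equation}
for all $z$ in the set. The step $z\mapsto z-(c/C^2)g(z)$ then multiplies the squared error by at most $1-c^2/C^2$. We define
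\[
r_*(\delta)=\sup\{r:\text{some rule is regular on }\{\|z-x\|\le r\}\text{ for each fixed unit }x\}.
\]
A rule can ignore rows, so $r_*$ is nondecreasing. Our explicit rule is the \emph{hard tanh} rule with parameter $\eta\in(0,1]$:
\begin{equation}\label{eq:ht}
\Psi_i=t_i-b_i\htanh\big((1+\eta)t_i/b_i\big),\qquad\htanh(v)=\max\{-1,\min\{1,v\}\}.
\end{equation}

To see where a rule can fail, write
\[
\langle g(z),z-x\rangle=\frac1m\sum_i\Psi_i\,(t_i-s_i).
\]
The tanh weight moves $t_i$ toward an estimate of the posterior mean of $s_i$ given $(t_i,b_i)$. If $t_i$ already \emph{equals} that posterior mean, the sum is centered for every weight. This does not happen at a typical point chosen independently of $A$, but \eqref{eq:rc} must also hold at points that depend on $A$.

Call a random variable $V\in[-1,1]$ \emph{calibrated} if
\[
\E[(V-1)F(V)]=0\quad\text{for every odd continuous }F.
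\]
In particular $\E V=\E V^2$. This is the symmetry condition of coding theory \cite{rsu}. Suppose that, given $b$, the variable $V$ is calibrated and independent of $\varepsilon=\sgn S$. For bounded $\varphi$,
\[
\E[\varphi(\varepsilon V)(\varepsilon V-\varepsilon)\mid b]=\tfrac12\E[(V-1)(\varphi(V)-\varphi(-V))\mid b]=0.
\]
Hence $T=SV$ satisfies
\begin{equation}\label{eq:post}
\E[S\mid T,b]=T.
\end{equation}

The basic example is $V=\tanh(\gamma^2+\gamma G)$ with $\gamma>0$. It is calibrated because the density of $\gamma^2+\gamma G$ at $l$ is $e^{l-\gamma^2/2}$ times that of $\gamma G$, and $(1-\tanh l)e^l=\sech l$ is even. The same change of measure gives
\begin{equation}\label{eq:mu}
\mu:=\E(1-V^2)=e^{-\gamma^2/2}\,\E\sech(\gamma G),\qquad
\mu_2:=\E(1-V^2)^2=e^{-\gamma^2/2}\,\E\sech^3(\gamma G).
\end{equation}
Also $\E V=1-\mu$ and $\E VG=\gamma\mu$.

The cost of calibrating a point with coordinates $(\alpha,\sigma)$ is
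\[
W(\alpha,\sigma)=\min\E(bV-\alpha b-\sigma G)^2 .
\]
The minimum is over joint laws of $(b,G,V)$ in which $V$ is calibrated given $b$. It is attained by weak compactness, and $\sqrt W$ is Lipschitz. Put
\begin{equation}\label{eq:R}
R(\delta)=\inf\{d(\alpha,\sigma):\ \sigma\ge0,\ (\alpha,\sigma)\ne(1,0),\ W(\alpha,\sigma)\le\sigma^2/\delta\}.
\end{equation}
Its behavior for large $\delta$ is governed by
\begin{equation}\label{eq:j}
j(k)=\min_{V\text{ calibrated}}\E(kV-G)^2,\qquad I=\int_0^\infty j(k)\,dk,\qquad c_*=\frac{\sqrt{2\pi/27}}{I},
\end{equation}
where the minimum includes the choice of coupling with $G$.

Finally, a \emph{profile} consists of $\alpha\in\R$, $\sigma>0$ and a jointly measurable family of uniformly Lipschitz maps $V_b:\R\to[-1,1]$ such that each $V_b(G)$ is calibrated. It is \emph{admissible} at ratio $\delta$ if $J_1<J_0<1/\delta$, where
\[
J_0=\E\Big(\frac b\sigma\big(V_b(G)-\alpha\big)-G\Big)^2,\qquad
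J_1=\E\Big(\frac b\sigma V_b'(G)-1\Big)^2 .
\]
We will show that an admissible profile forces $r_*(\delta)\le d(\alpha,\sigma)$.

\section{Numerical Examples}\label{sec:num}

These examples are evaluations of one-dimensional integrals and involve no simulation.

\paragraph{Ratios close to one.} Let $\delta\le1.1$, $\alpha=1$, $\sigma=3(\delta-1)$ and $\beta=b/\sigma$. Take $V_b(G)=\tanh(1+G)$ for $\beta\le2$, and $V_b=1$ otherwise. With $\gamma=1$ in \eqref{eq:mu},
\[
J_0=1-\mu\,\E(2\beta-\beta^2)_+,\qquad J_0-J_1=(\mu-\mu_2)\,\E[\beta^2;\beta\le2]>0.
\]
Since $\sech l\ge e^{-l^2/2}$, we have $\mu\ge(2e)^{-1/2}>0.42$. The density of $\beta$ on $[0,2]$ is at least $\sigma\sqrt{2/\pi}\,e^{-2\sigma^2}>0.66\sigma$. Therefore $1-J_0>0.36\sigma>1-1/\delta$. The profile is admissible and has $d=3(\delta-1)$.

\paragraph{Ratios up to $1.7$.} Take $V_b(G)=\tanh(\gamma^2+\gamma G)$ for all $b$. Then
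\[
J_0=1-\sqrt{\frac8\pi}\frac{\gamma\mu}\sigma+\frac{(1-\alpha)^2+(2\alpha-1)\mu}{\sigma^2},\qquad
J_1=1-\sqrt{\frac8\pi}\frac{\gamma\mu}\sigma+\frac{\gamma^2\mu_2}{\sigma^2}.
\]
For $\gamma=0.8$, quadrature in \eqref{eq:mu} gives $\mu\approx0.5839$ and $\mu_2\approx0.4390$. With $\alpha=0.62$ and $\sigma=0.55$,
\[
J_1\approx0.5735<J_0\approx0.5853<1/1.7\approx0.5882,\qquad d(\alpha,\sigma)<0.669 .
\]
The inequalities survive errors of $10^{-3}$ in $\mu$ and $\mu_2$. This profile is admissible for every $\delta\le1.7$.

\section{Analysis of the Regularity Radius}\label{sec:main}

The main theorem follows from five propositions. The first describes the hard tanh rule.

\begin{proposition}\label{p:ht}
There is a universal constant $C_1$ such that the following holds for every $\delta>1$ and all $\eta>0$ that are small enough in terms of $\delta$.

(a) The rule \eqref{eq:ht} is regular on the ball of radius $(\delta-1)/(8\delta)$ around $x$.

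(b) If $\delta\ge C_1$, it is regular on the set of $z$ with $\|z-x\|\le1$ and either $\alpha\ge C_1\delta^{-3/2}$ or $\sigma\ge C_1/\delta$.
\end{proposition}

The second is the obstruction. It assumes no continuity or separability, and it applies even to rules designed with knowledge of $x$.

\begin{proposition}\label{p:stall}
Let a profile with coordinates $(\alpha,\sigma)$ be admissible at ratio $\delta$, and let $\epsilon>0$. There is a random point $z$, depending on $A$ and $x$ but not on the rule, such that $\big|\|z-x\|-d(\alpha,\sigma)\big|\le\epsilon$ and, for each rule, whp
\[
|\langle g(z),z-x\rangle|\le\epsilon\|g(z)\| .
\]
In particular $r_*(\delta)\le d(\alpha,\sigma)$.
\end{proposition}

At this point a step of any length along $g(z)$ lowers the squared error by at most $\epsilon^2$. To reach $R(\delta)$ we must check $J_1<J_0$ for the minimizing profile, for which we have no closed form. The following contraction estimate makes this possible.

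\begin{proposition}\label{p:contr}
For each $k>0$ there is a Lipschitz map $v_k:\R\to[-1,1]$ with
\[
0\le v_k'\le\Big(k+\frac1{2k+4}\Big)^{-1}
\]
such that $V=v_k(G)$ is calibrated and
\begin{equation}\label{eq:vi}
\E[(kV-G)(\tilde V-V)]\ge0\quad\text{for every calibrated }\tilde V\text{ coupled with }G.
\end{equation}
It attains $j(k)$, and $v_k(u)$ is jointly continuous. Moreover $4/3\le I<\infty$ and
\begin{equation}\label{eq:32}
I_1:=\int_0^\infty\E\big(1-kv_k'(G)\big)^2dk<\int_0^\infty\E\big(1-kv_k'(G)\big)\,dk=\frac32I .
\end{equation}
\end{proposition}

In the remaining statements $\delta_0$ is a sufficiently large universal constant.

\begin{proposition}\label{p:opt}
As $\delta\to\infty$, $1-R(\delta)\sim c_*\delta^{-3/2}$. For $\delta\ge\delta_0$ there are admissible profiles with $d(\alpha,\sigma)$ arbitrarily close to $R(\delta)$.
\end{proposition}

\begin{proposition}\label{p:att}
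Let $\delta\ge\delta_0$ and $r<R(\delta)$. Some rule of the form $\Psi_i=\psi(t_i,b_i)$ is regular on the ball of radius $r$, where $\psi$ is chosen according to $\|z\|$ from finitely many functions that are Lipschitz in $t$. The rule does not depend on $x$.
\end{proposition}

\begin{theorem}\label{t:main}
Consider a fixed unit signal and noiseless real Gaussian measurements with $m/n\to\delta>1$.

(a) For $\delta\ge\delta_0$ we have $r_*(\delta)=R(\delta)$. As $\delta\to\infty$,
\[
r_*(\delta)=1-(c_*+o(1))\,\delta^{-3/2},\qquad0<c_*<0.362 .
\]

(b) For every $\delta>1$ we have $r_*(\delta)\ge(\delta-1)/(8\delta)$. For $\delta\le1.1$ we have $r_*(\delta)\le3(\delta-1)$.

(c) There are universal constants $c,C>0$ such that, for all $\delta>1$,
\[
c(\delta-1)\le\frac{r_*(\delta)}{(1-r_*(\delta))^{2/3}}\le C(\delta-1).
\]
The hard tanh rule achieves a radius satisfying the lower bound.
\end{theorem}

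\begin{proof}
Propositions~\ref{p:stall} and~\ref{p:opt} give $r_*\le R$ and the asymptotics, and Proposition~\ref{p:att} gives $r_*\ge R$. The bounds on $c_*$ follow from $4/3\le I<\infty$. Part (b) follows from Proposition~\ref{p:ht}(a), Proposition~\ref{p:stall} and the first example of Section~\ref{sec:num}.

Parts (a) and (b) give (c) for large $\delta$ and for $\delta\le1.1$. In between, monotonicity keeps $r_*$ away from $0$ and $1$. Finally, the set in Proposition~\ref{p:ht}(b) contains the ball of radius $1-C_1\delta^{-3/2}$. Together with Proposition~\ref{p:ht}(a), this proves the last claim.
\end{proof}

\subsection{Comparison with spectral initialization}

\begin{theorem}\label{t:spec}
In the same model let $1<\delta\le1.7$. Then $r_*(\delta)<0.669$. Let $\mathcal T$ be a fixed bounded function with positive supremum on $[0,\infty)$. Whp every multiple of the leading eigenvector of $\sum_i\mathcal T(y_i)a_ia_i^T$ is at distance more than $0.677$ from both $x$ and $-x$. So no rule is regular on a ball around the signal that contains this initializer.
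\end{theorem}

\begin{proof}
The first claim is Proposition~\ref{p:stall} with the second example of Section~\ref{sec:num}. By Luo, Alghamdi and Lu \cite[Theorem 1 and Remark 2]{lal}, the limiting squared correlation between the eigenvector and $x$ is at most $1/(1+\beta)$. Here $\beta$ solves $f(\beta)=1/\delta$ for the increasing function
\[
f(\beta)=\E\frac{(S^2-1)^2}{1+S^2/\beta}
=\beta(1+\beta)\Big(\frac{(1+\beta)\,\PP(G>\sqrt\beta)}{\sqrt\beta\,\phi(\sqrt\beta)}-1\Big),
\]
and $\phi$ is the normal density. Since $f(0.85)<0.585<1/1.7$, we have $\beta>0.85$. The limiting distance from $x$ to the line spanned by the eigenvector is therefore at least $\sqrt{0.85/1.85}>0.677$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

Changing the weights can enlarge the regularity ball to radius $1-\Theta(\delta^{-3/2})$ and no further. In particular, the corner in \cite{lz} cannot be removed at any finite sampling ratio.

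These limits concern contraction that is uniform over a ball. A particular trajectory may avoid the points we construct, so there is no conflict with the experiments in \cite{lz}. Theorem~\ref{t:spec} shows that an explanation of those experiments needs another argument, for instance one that follows the trajectory or uses momentum or a different Lyapunov function.

We have not computed $\delta_0$, and below it we determine the radius only in the sense of Theorem~\ref{t:main}(c). Complex signals, noise, and directions with an added multiple of $z$ are not treated.

\appendix

\section{Proof of Proposition \ref{p:ht}: the hard tanh rule}

\subsection{A uniform lower bound}

We use Gordon's min--max comparison \cite{gordon,toh} in the following form. Let $B\in\R^{m\times N}$, $Z\in\R^m$ and $Z'\in\R^N$ be independent with standard normal entries. For every closed $\mathcal F\subset\R^m$,
\[
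\PP(Bw\in\mathcal F\text{ for some unit }w)\le2\,\PP\big(\dist(Z,\mathcal F)\le\|Z'\|\big).
\]
The next lemma is a dual form of the Wasserstein bound for projections in \cite{mz1}.

\begin{lemma}\label{l:gordon}
Let $\ell$ be measurable, with $\ell(0,s)=0$ and $|\ell(t,s)-\ell(t',s)|\le L(|s|+|t|+|t'|)|t-t'|$. Let $\Omega$ be a compact set of coordinates. Suppose that for each $(\alpha,\sigma)\in\Omega$ there is $\Lambda>0$ with
\[
\E\inf_t\big[\ell(t,S)+\Lambda(t-\alpha S-\sigma G)^2\big]>\Lambda\sigma^2/\delta .
\]
Then for some $c>0$, whp $\frac1m\sum_i\ell(a_i^Tz,s_i)\ge c$ for all $z$ with coordinates in $\Omega$.
\end{lemma}

\begin{proof}
Fix $(\alpha,\sigma)$ and let $2c$ be the gap in the hypothesis. Let $B$ be the restriction of $A$ to $x^\perp$, which is independent of $s$. Given $s$, put $\mathcal F=\{u:\frac1m\sum_i\ell(\alpha s_i+\sigma u_i,s_i)\le c\}$. If $\dist(Z,\mathcal F)\le\|Z'\|$, then
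\[
\frac1m\sum_i\inf_t\big[\ell(t,s_i)+\Lambda(t-\alpha s_i-\sigma Z_i)^2\big]\le c+\Lambda\sigma^2\|Z'\|^2/m .
\]
By the law of large numbers this event has vanishing probability. This proves the claim for one pair. When $\|A\|\le2\sqrt m$, the average is Lipschitz in $z$ on bounded sets, uniformly in $n$. A finite cover of $\Omega$ finishes the proof.
\end{proof}

\subsection{The curvature and smoothness conditions}

Part (a) follows the sharpness argument for the $\ell_1$ intensity loss \cite{dr}. Part (b) uses the thinness of the polytope $|Az|\le b$ studied in \cite{dtl}.

Let $\psi(t,b)$ be the function in \eqref{eq:ht}. It is $1$-Lipschitz in $t$ and vanishes at $t=\pm b$. Hence $\|g(z)\|\le4\|z-x\|$ whp. For the curvature we claim that
\begin{align}
\eta^{-1}\psi(t,b)(t-s)&\ge\min\{(t-s)^2/\eta,\ b|t-s|\}-(t-s)^2,\label{eq:h1}\\
\eta^{-1}\psi(t,b)(t-s)&\ge t(s-t)+\eta^{-1}(|t|-b)_+^2-\eta b^2.\label{eq:h2}
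\end{align}
By symmetry take $s=b$. For $t\le b$ we have $t(s-t)=b|t-s|-(t-s)^2$. Both claims follow from four cases.
\begin{itemize}
\item If $t\ge b/(1+\eta)$, the left side is $(t-s)^2/\eta$, and $t(s-t)\le\eta b^2$.
\item If $|t|<b/(1+\eta)$, the left side is $t(s-t)$.
\item If $-b\le t\le-b/(1+\eta)$, then $0\le\psi\le-\eta t$, so the left side is at least $t(s-t)$.
\item If $t<-b$, the left side is $(t^2-b^2)/\eta\ge(|t|-b)^2/\eta$, and $t(s-t)\le0$.
\end{itemize}

(a) Let $r=(1-1/\delta)/8$ and $z=x+\rho h$, with $\|h\|=1$ and $0<\rho\le r$. Put $u=Ah$. By \eqref{eq:h1} and $u_i^2/\eta\ge b_i|u_i|/r-\eta b_i^2/(4r^2)$,
\[
\frac{\langle g(z),z-x\rangle}{\eta\rho^2}\ge\frac1m\sum_i\Big(\frac{b_i|u_i|}r-u_i^2\Big)-\frac{\eta\|b\|^2}{4r^2m}.
\]
Apply Lemma~\ref{l:gordon} to the unit vectors $h$, with $\Lambda=2$. For $\omega=\alpha S+\sigma G$ and $\alpha^2+\sigma^2=1$,
\[
\inf_u\Big[\frac{b|u|}r-u^2+2(u-\omega)^2\Big]=2\omega^2-4\Big(|\omega|-\frac b{4r}\Big)_+^2\ge2\omega^2-4\Big(|G|-\frac b{8r}\Big)_+^2 .
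\]
The density of $b$ is at most $\sqrt{2/\pi}$, so the mean is at least $2-128r/(3\pi)>2/\delta$. The first term of the previous bound therefore exceeds a positive constant that does not depend on $\eta$. Take $\eta$ small.

(b) By (a) we may assume $\|z-x\|\ge1/16$. Note that $0\le\alpha\le2$. By \eqref{eq:h2},
\[
\frac{\langle g(z),z-x\rangle}\eta\ge Q_1+\frac{Q_2}\eta-\frac{\eta\|b\|^2}m,\qquad
Q_1=\frac{\langle t,s-t\rangle}m,\quad Q_2=\frac1m\sum_i(|t_i|-b_i)_+^2 .
\]
Since $Q_1\ge-8$, it suffices to bound $\max(Q_1,Q_2)$ below by a positive constant. The event $\{G\ge2,\ b\le\sigma\}$ shows that, for a universal $c_1>0$,
\begin{equation}\label{eq:c1}
\E(\sigma G-b)_+^2\ge c_1\sigma^3\qquad(0\le\sigma\le1).
\end{equation}
Put $\sigma_1=2/(c_1\delta)$, and take $C_1$ so large that $\sigma_1\le\min\{C_1/\delta,1/100\}$.

For $\sigma\ge\sigma_1$, use Lemma~\ref{l:gordon} with $\ell=(|t|-|s|)_+^2$ and $\Lambda=1/2$. The infimum is $\frac13(|\omega|-b)_+^2$, and $|\omega|\ge\sigma G\sgn S$. Its mean is at least $c_1\sigma^3/3>\sigma^2/(2\delta)$, so $Q_2\ge c$.

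For $\sigma<\sigma_1$ we have $|1-\alpha|\ge1/20$. If $\alpha>1$, then $\sqrt{Q_2}\ge1/20-2\sigma_1-o(1)\ge1/50$. If $\alpha<1$, write $z=\alpha x+\sigma w$ and use $|\langle Aw,s\rangle|\le\|B^Ts\|=(\delta^{-1/2}+o(1))m$ to get
\[
Q_1\ge\alpha/20-\sigma_1\delta^{-1/2}-4\sigma_1^2-o(1).
\]
This is bounded away from zero when $\alpha\ge C_1\delta^{-3/2}$ and $C_1$ is large. \qed

\section{Proof of Proposition \ref{p:stall}: points where every rule stalls}

Put $T(u,s)=sV_{|s|}(u\sgn s)$, applied entrywise to vectors. Then $|T(u,s)|\le|s|$, and $T(G,S)$ satisfies \eqref{eq:post}. Let $\kappa=(1/\delta-J_0)/3$. Below, $Z\sim\mathcal N(0,I_m)$ is independent of everything else.

\subsection{Realizing the profile}

We adapt the fixed-point iteration of Bolthausen \cite{bolt}, which Montanari and Zhou \cite{mz2} used to produce non-Gaussian projections; see also \cite{hss}. An arbitrary rule may exploit more than the empirical distribution, so we need an approximation of the whole vector.

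\begin{lemma}\label{l:amp}
For each $\xi>0$ there is $J\in(0,J_0+\kappa)$ with the following property. Let $B$ be an $m\times\lfloor Jm\rfloor$ standard Gaussian matrix independent of $s$. There is a unit vector $w=w(s,B)$ such that, for any measurable family of sets $\mathcal G_s\subset\R^m$ with $\PP(T(Z,s)\notin\mathcal G_s)$ exponentially small, whp
\[
\dist(\alpha s+\sigma Bw,\mathcal G_s)<\xi\sqrt m .
\]
\end{lemma}

\begin{proof}
Let $\bar T(u,s)=T(u,s)1\{|s|\le L'\}$ and $h(u,s)=(\bar T(u,s)-\alpha s)/\sigma-u$. This function is uniformly Lipschitz in $u$. As $L'\to\infty$, we have $J:=\E h(G,S)^2\to J_0$ and $\E(\partial_uh)^2\to J_1$. Fix $L'$ so that
\[
\E(\partial_uh)^2<J<J_0+\kappa,\qquad\E[S^2;|S|>L']<\xi^2/9.
\]
Let $N=\lfloor Jm\rfloor$. Start from a fixed unit vector $w^0$ and $u^0=Bw^0$, and iterate
\[
w^{l+1}=\frac1NB^Th(u^l,s)-\Big(\frac1N\sum_i\E_G\,\partial_uh(G,s_i)\Big)w^l,\qquad
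u^{l+1}=Bw^{l+1}-h(u^l,s).
\]

We apply the state evolution theorem of Berthier, Montanari and Nguyen \cite[Theorem 1]{bmn} conditionally on $s$. The matrix is $B/\sqrt m$, and the nonlinearities are the identity and $(m/N)h(\cdot,s)$. The limits that the theorem requires exist by the law of large numbers. It gives the following, for fixed $l$ and in probability.
\begin{itemize}
\item For any deterministic $1$-Lipschitz functions $\varphi_m$ on $\R^m$, $(\varphi_m(u^l)-\E\varphi_m(Z))/\sqrt m\to0$.
\item $\|w^l\|\to1$ and $\|u^{l+1}-u^l\|^2/m\to2(1-\chi_l)$. Here $\chi_0=0$ and $\chi_{l+1}=\Gamma(\chi_l)$, where $\Gamma(\chi)=\E[h(G,S)h(G',S)]/J$ and $G,G'$ are standard normals with correlation $\chi$, independent of $S$.
\end{itemize}
By the Hermite expansion, $\Gamma$ is a power series with nonnegative coefficients, $\Gamma(1)=1$ and $\Gamma'(1)=\E(\partial_uh)^2/J<1$. Hence $1-\chi_{l+1}\le\Gamma'(1)(1-\chi_l)$. Fix $l$ with $2\sigma^2(1-\chi_l)<\xi^2/9$, and set $w=w^{l+1}/\|w^{l+1}\|$. By construction,
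\[
\alpha s+\sigma Bw^{l+1}=\bar T(u^l,s)+\sigma(u^{l+1}-u^l).
\]

Let $\varphi_m$ be the distance to $\{u:T(u,s)\in\mathcal G_s\}$, truncated at $\sqrt m$. By Markov's inequality and Borel--Cantelli, its Gaussian mean is $o(\sqrt m)$ almost surely in $s$. So $u^l$ is within $o(\sqrt m)$ of some $\bar u$ with $T(\bar u,s)\in\mathcal G_s$. Replace $\bar T(u^l,s)$ by $\bar T(\bar u,s)$ and then by $T(\bar u,s)$. The total error is at most $(2\xi/3+o(1))\sqrt m$.
\end{proof}

\subsection{Hiding the signs from the rule}

Fix a small $\eta>0$. Choose $L$ with $4\E[S^2;|S|>L]<\eta^2$, and let $c=\min\{\eta^2/L^2,1\}/5$. Choose $\xi>0$ with $\xi^2<c\eta^2$ and apply Lemma~\ref{l:amp}.

Take $x$ to be the first basis vector. Let $O$ be an independent Haar orthogonal matrix fixing $x$, and write
\[
\tilde A=AO^T=[\,s\ \ e\ \ B\ \ B'\,].
\]
Here $e$ is one column, $B$ is as in the lemma, and $B'$ has more than $2\kappa m$ columns for large $n$. Define $z=O^T(\alpha,\eta,\sigma w,0)$. Then
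\[
t=Az=t^0+\eta e,\qquad t^0=\alpha s+\sigma Bw,\qquad\|z-x\|^2=d(\alpha,\sigma)^2+\eta^2 .
\]
Given $\tilde A$, the point $z$ is uniform on a deterministic sphere. It is therefore independent of $\tilde A$. We condition on $z$, so that the rule becomes a fixed function $\Psi(t,b)$. Put
\[
\mathcal B_s=\Big\{t:\Big|\sum_{i:\,b_i\le L}\Psi_i(t,b)(t_i-s_i)\Big|>3\eta\sqrt m\,\|\Psi(t,b)\|\Big\},\qquad
q_s(\tau)=\PP_e(\tau+\eta e\in\mathcal B_s).
\]

First consider the ideal vector $\tau=T(Z,s)$. Given $(\tau,e,b)$, the weights $\Psi(\tau+\eta e,b)$ are fixed. The $s_i\in\{\pm b_i\}$ are then independent, with means $\tau_i$ by \eqref{eq:post}. Hoeffding's inequality gives, for large $m$,
\[
\E\,q_s(T(Z,s))\le2e^{-\eta^2m/(2L^2)}+\PP(\|e\|>2\sqrt m)\le e^{-2cm}.
\]
By Markov's inequality, Lemma~\ref{l:amp} applies to
\[
\mathcal G_s=\{\tau:\ q_s(\tau)\le e^{-cm}\text{ and }|\tau_i|\le b_i\text{ for all }i\}.
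\]
Thus whp $\|t^0-\tau\|\le\xi\sqrt m$ for some $\tau\in\mathcal G_s$. A Gaussian change of measure and Cauchy--Schwarz give
\[
q_s(t^0)\le q_s(\tau)^{1/2}\exp\frac{\|t^0-\tau\|^2}{2\eta^2}\le\exp\Big(-\frac m2\Big(c-\frac{\xi^2}{\eta^2}\Big)\Big).
\]
Since $e$ is independent of $(s,t^0)$, whp $t\notin\mathcal B_s$.

On the rows with $b_i>L$, the vector $t-s$ has norm at most $2\|b\,1\{b>L\}\|+\xi\sqrt m+\eta\|e\|\le4\eta\sqrt m$ whp. Hence
\[
|\langle\Psi,t-s\rangle|\le7\eta\sqrt m\,\|\Psi\|.
\]
Finally, $\Psi$ is independent of $B'$, so whp $\|A^T\Psi\|\ge\|B'^T\Psi\|\ge\sqrt{\kappa m}\,\|\Psi\|$. Therefore
\[
|\langle g(z),z-x\rangle|\le7\eta\kappa^{-1/2}\|g(z)\|.
\]
Taking $\eta$ small proves the first assertion. Since $d(\alpha,\sigma)>0$, this contradicts \eqref{eq:rc} with any given constants once $\epsilon$ is small. \qed

\section{Proof of Proposition \ref{p:contr}: the contraction estimate}

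We solve the optimality equations on a truncated interval, bound the solution, and pass to the limit. The bound comes from a maximum principle in the spirit of Caffarelli \cite{caf}.

\subsection{The optimality equations}

Fix $k>0$. For functions $X,Y$ of $v\in[0,1)$, write
\[
D=Y-X,\quad M=\frac{X+Y}2,\quad H=k+D,\quad P=D',\quad\theta=DM-2\artanh v .
\]
For $a\ge0$ consider the initial value problem
\begin{equation}\label{eq:ode}
(1+v)X'+(1-v)Y'=2H,\qquad Y'=e^\theta X',\qquad Y(0)=-X(0)=a/2 .
\end{equation}
It gives $-2/(1+v)<H'/H<2/(1-v)$, so
\[
(k+a)/4\le H\le(k+a)/(1-v)^2.
\]
Hence $X',Y'$ are positive and locally bounded. The solution is smooth on $[0,1)$ and depends continuously on $a$. With $f(v)=\frac12\int_0^vD$,
\begin{equation}\label{eq:ids}
X'=H-\frac{1-v}2P,\qquad Y'=H+\frac{1+v}2P,\qquad M=kv+f+\frac{vD}2 .
\end{equation}
Also $M>0$ on $(0,1)$, and $P$ has the sign of $\theta$.

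Fix $v_0\in(1/2,1)$. If $a=0$, then $\theta(0)=0$ and $\theta'(0)=-2$. While $\theta<0$, the function $D$ decreases from zero, so $\theta\le-2\artanh v$. Thus $\theta(v_0)<0$. If $a$ is large, then $D$ is uniformly large and $M\ge vD/2$, so $\theta(v_0)>0$. Choose $a>0$ with $\theta(v_0)=0$.

We claim that $\theta\ge0$ on $[0,v_0]$. At a zero of $\theta$,
\[
\theta'=D(k+D)-2/(1-v^2).
\]
Suppose that $\theta<0$ between two zeros $v_1<v_2$. Then $D(v_2)<D(v_1)$ and
\[
D(v_2)(k+D(v_2))\ge\frac2{1-v_2^2}>\frac2{1-v_1^2}\ge D(v_1)(k+D(v_1)).
\]
Since $H>0$, the first inequality gives $D(v_2)>0$. But $D(k+D)$ increases for $D>0$, a contradiction.

So $P\ge0$ and $D\ge a$ on $[0,v_0]$. Also $\theta'(0)\ge0$ gives $a(k+a)\ge2$, and hence $a\ge2/(k+2)$.

\subsection{The maximum principle}

We show that
\begin{equation}\label{eq:mp}
X',Y'\ge k+a/4\quad\text{on }[0,v_0].
\end{equation}
By \eqref{eq:ids} this holds for $Y'$. It holds for $X'$ at both endpoints, where $P=0$. If it fails, $X'$ has an interior minimum with $X'<k+D/4$. At that point
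\[
X''=0,\qquad X'''\ge0,\qquad2P>3D/(1-v).
\]
Differentiating the first equation of \eqref{eq:ode} twice gives
\[
(1+v)X''+(1-v)Y''=3P,\qquad(1+v)X'''+(1-v)Y'''=4(Y''-X'').
\]
So $Y''=3P/(1-v)$ and $Y'''\le12P/(1-v)^2$ at the minimum. Put $y=P/Y'$. From $\theta=\log Y'-\log X'$ we get
\[
\theta'=\frac{3y}{1-v},\qquad\theta''\le\frac{12y-9y^2}{(1-v)^2}.
\]
On the other hand $\theta=(Y^2-X^2)/2-2\artanh v$. Using $Y\ge M$, $M'>0$ and $4v\le(1+v)^2$,
\begin{align*}
\theta''&=\frac{3PY}{1-v}+2PM'-\frac{4v}{(1-v^2)^2}
\ \ge\ \frac{3(PM+DM')}{1-v}-\frac1{(1-v)^2}\\
&=\frac3{1-v}\Big(\theta'+\frac2{1-v^2}\Big)-\frac1{(1-v)^2}\ \ge\ \frac{9y+2}{(1-v)^2}.
\end{align*}
Together these give $2\le3y-9y^2\le1/4$, which is false. This proves \eqref{eq:mp}.

\subsection{Passing to the limit}

Extend $f$ from $[0,v_0]$ to $[0,1]$ with constant slope $D(v_0)/2$, and then to an odd function on $[-1,1]$. Let
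\[
U(v)=kv^2/2+(v-1)f(v).
\]
By \eqref{eq:ids}, $U'(v)=X(v)$ and $U'(-v)=-Y(v)$ on $[0,v_0]$. For $|v|>v_0$ we have $U''=k+D(v_0)$. Hence $U$ is strongly convex with modulus $\lambda=k+1/(2k+4)$.

Let $V^0$ minimize $U(v)-Gv$ over $[-1,1]$. It is a nondecreasing $\lambda^{-1}$-Lipschitz function of $G$. For $0<v<v_0$, its density is $\phi(X)X'$ at $v$ and $\phi(Y)Y'$ at $-v$. The second equation of \eqref{eq:ode} says exactly that
\[
(1-v)\phi(X)X'=(1+v)\phi(Y)Y'.
\]
Thus $\E[(V^0-1)F(V^0);|V^0|\le v_0]=0$ for odd $F$. At $v_0$ we have $Y^2/2\ge DM=2\artanh v_0$, so
\[
\PP(V^0<-v_0)=\PP(G<-Y(v_0))\le(1-v_0)/2.
\]
Consequently
\begin{equation}\label{eq:err}
|\E(V^0-1)F(V^0)|\le2(1-v_0)\|F\|_\infty .
\end{equation}
Moreover $\|f\|_\infty\le D(v_0)/2$ and $v_0D(v_0)^2/2\le2\artanh v_0$. So the right side of \eqref{eq:err} tends to zero as $v_0\to1$, even for $F=f$.

For calibrated $\tilde V$, strong convexity gives
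\[
U(\tilde V)-G\tilde V\ge U(V^0)-GV^0+\tfrac k2(\tilde V-V^0)^2 .
\]
Taking expectations yields $\E[(kV^0-G)(\tilde V-V^0)]\ge-2(1-v_0)\|f\|_\infty$. By Arzel\`a--Ascoli, the maps $G\mapsto V^0$ converge locally uniformly along a sequence $v_0\to1$. The limit $v_k$ satisfies the derivative bound and \eqref{eq:vi}, and $v_k(G)$ is calibrated by \eqref{eq:err}.

Inequality \eqref{eq:vi} implies that $v_k(G)$ attains $j(k)$. Applying it at $k$ and at $k'$ and adding gives $k\|v_k(G)-v_{k'}(G)\|_{L^2}\le|k-k'|$. All the maps are $4$-Lipschitz, so they are jointly continuous.

\subsection{The integrals}

The choice $V=0$ gives $j\le1$. The choice $V=\tanh(k^{-2}+G/k)$, with $|\tanh l-l|\le|l|^3/3$, gives $j(k)=O(k^{-2})$. So $I<\infty$.

If $V$ is calibrated and $q=\E V=\E V^2$, then $\E VG\le\sqrt{q(1-q)}$. Minimizing over $q$ gives $j(k)\ge1+k^2/2-k\sqrt{k^2+4}/2$, whose integral is $4/3$.

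By the envelope theorem, $j'(k)=2k\E V^2-2\E VG$ with $V=v_k(G)$. Gaussian integration by parts then gives
\[
\E(1-kv_k'(G))=1-k\E VG=j(k)-kj'(k)/2 .
\]
Integrating by parts in $k$ proves the equality in \eqref{eq:32}. Since $0\le kv_k'<1$, we have $\E(1-kv_k')^2\le\E(1-kv_k')$, strictly unless $v_k$ is constant. It is not constant when $j(k)<1$, which holds for all large $k$. \qed

\section{Proof of Proposition \ref{p:opt}: the optimal profile}

Let $\alpha<1/2$ and $\sigma>0$, and put $p=1-2\alpha$, $\zeta=\sigma/p$ and $k=b/\zeta$. If $V$ is calibrated given $b$, then $\E[V\mid b]=\E[V^2\mid b]$, and so
\[
\E(bV-\alpha b-\sigma G)^2=\alpha^2+\sigma^2+\frac{\sigma^2}p\big(\E(kV-G)^2-1\big).
\]
The minimizing profile is therefore $V_b=v_k$, and
\begin{equation}\label{eq:W}
J_0=\frac{W(\alpha,\sigma)}{\sigma^2}=\frac{\alpha^2}{\sigma^2}+\frac{K(\zeta)-2\alpha}p,\qquad K(\zeta)=\E j(b/\zeta).
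\end{equation}
The density of $k$ is $\sqrt{2/\pi}\,\zeta e^{-\zeta^2k^2/2}$. Put $C_0=\sqrt{2/\pi}\,I$. Dominated convergence and \eqref{eq:32} give
\begin{equation}\label{eq:K}
K(\zeta)\sim C_0\zeta\ \ (\zeta\to0),\qquad\E(1-kv_k')\le\tfrac32C_0\zeta,\qquad\E(1-kv_k')^2\le\frac{I_1}IC_0\zeta .
\end{equation}

\paragraph{Locating the feasible points.} Let $\delta$ be large, and let $(\alpha,\sigma)$ be feasible in \eqref{eq:R} with $d(\alpha,\sigma)<1$. Then $0<\alpha<2$. For a minimizer $V$, the variable $\Delta=bV-\alpha b-\sigma G$ has $\E\Delta^2\le\sigma^2/\delta$. Expanding $\E[bV(bV-b)]=0$ gives
\[
\alpha(1-\alpha)=\sigma^2+\E\big[\Delta((2\alpha-1)b+2\sigma G)\big]+\E\Delta^2.
\]
Hence $\alpha|1-\alpha|\le4\sigma^2+3\sigma/\sqrt\delta$, and in particular $\sigma>0$. Since $V\le1$, we also have
\[
\E(\sigma G-(1-\alpha)b)_+^2\le\sigma^2/\delta .
\]
By \eqref{eq:c1}, this forces both $\sigma\le1/(c_1\delta)$ and $|1-\alpha|>\sigma$. It follows that $\alpha<1/2$, and then that $\alpha\le7\sigma/\sqrt\delta$.

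\paragraph{Asymptotics.} Uniformly for $\sigma=O(1/\delta)$ and $\alpha=O(\sigma/\sqrt\delta)$, formulas \eqref{eq:W} and \eqref{eq:K} give
\[
J_0=\alpha^2/\sigma^2+(1+o(1))C_0\sigma,\qquad1-d(\alpha,\sigma)^2=2\alpha-O(\delta^{-2}).
\]
To leading order, \eqref{eq:R} thus maximizes $\sigma\sqrt{1/\delta-C_0\sigma}$. The unique maximum is at $C_0\sigma=2/(3\delta)$, and its value is $c_*\delta^{-3/2}$. So $1-R\sim c_*\delta^{-3/2}$. The feasible set stays away from $(1,0)$, so the infimum is attained. Every minimizer satisfies
\[
C_0\sigma\sim\frac2{3\delta},\qquad\frac{\alpha^2}{\sigma^2}\sim\frac1{3\delta},\qquad\delta J_0\to1.
\]

\paragraph{Admissibility.} At a minimizer, $b/\sigma=k/p$ and $0\le kv_k'\le1$. Hence
\[
\sqrt{J_1}\le\big(\E(1-kv_k')^2\big)^{1/2}+2\alpha/p .
\]
By \eqref{eq:K} and \eqref{eq:32}, $\limsup_{\delta\to\infty}\delta J_1\le2I_1/(3I)<1$. So $J_1<J_0\le1/\delta$ for large $\delta$.

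To make the last inequality strict, decrease $\alpha$ slightly with $\zeta$ fixed. By \eqref{eq:W}, the derivative of $J_0$ in $\alpha$ along this curve is
\[
\frac{2\alpha}{p^3\zeta^2}+\frac{2(K(\zeta)-1)}{p^2}.
\]
It is positive because $\alpha/\zeta^2\asymp\sqrt\delta$. Arbitrarily small decreases therefore give admissible profiles. \qed

\section{Proof of Proposition \ref{p:att}: a rule with the optimal radius}

For $\|z\|>2C_1/\delta$ we use the hard tanh rule, which is regular there by Proposition~\ref{p:ht}(b). It remains to treat the norms $\rho\in[1-r,2C_1/\delta]$. Let
\[
\Omega_\rho=\{(\alpha,\sigma):\sigma\ge0,\ \alpha^2+\sigma^2=\rho^2,\ d(\alpha,\sigma)\le r\}.
\]
The rule sees $\rho$ but not $\alpha$, so one weight must serve all of $\Omega_\rho$. We first show that even mixtures of points of $\Omega_\rho$ are too costly to calibrate.

\begin{lemma}\label{l:mix}
Let $(\alpha,\sigma)\in\Omega_\rho$ be random and independent of $(b,G)$. If $V$ is calibrated given $b$, then $\E(bV-\alpha b-\sigma G)^2>\E\sigma^2/\delta$.
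\end{lemma}

\begin{proof}
Let $(\alpha_0,\sigma_0)$ be the point of $\Omega_\rho$ with the least $\alpha$. By Proposition~\ref{p:opt},
\[
\alpha_0=(1-r^2+\rho^2)/2\ge(1-R^2)/2\ge c_*\delta^{-3/2}/2.
\]
Since $r<R$, we have $W_0:=W(\alpha_0,\sigma_0)>\sigma_0^2/\delta$. If $\sigma_0=0$, then $\Omega_\rho$ is a single point and we are done. Otherwise put
\begin{gather*}
p=1-2\alpha_0,\qquad k=pb/\sigma_0,\qquad T_0=bv_k(G),\qquad T=bV,\\
\omega_0=\alpha_0b+\sigma_0G,\qquad\xi=(\alpha-\alpha_0)b+(\sigma-\sigma_0)G.
\end{gather*}
Calibration gives $\E(T-\omega_0)^2=p\E T^2-2\sigma_0\E GT+\rho^2$. By \eqref{eq:vi}, applied given $b$, this is at least $W_0+p\E(T-T_0)^2$. Completing the square in $T-T_0$ yields
\begin{equation}\label{eq:mix}
\E(T-\omega_0-\xi)^2\ge W_0+2\E\xi(\omega_0-T_0)-\frac{2\alpha_0}p\E\xi^2 .
\end{equation}

Let $a=\E(\alpha-\alpha_0)\ge0$. On $\Omega_\rho$ we have $\sigma\le\sigma_0$ and
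\[
(\sigma_0-\sigma)^2\le\sigma_0(\sigma_0-\sigma)\le\alpha^2-\alpha_0^2\le2\rho(\alpha-\alpha_0).
\]
In particular $\E\xi^2\le3\rho a$. By independence and calibration,
\[
\E\xi(\omega_0-T_0)=a(\alpha_0-\E T_0^2)-\E(\sigma_0-\sigma)\,(\sigma_0-\E GT_0).
\]
Taking $\tilde V=0$ in \eqref{eq:vi} gives $\E T_0^2\le\sigma_0^2/p^2$. Also $\E GT_0=(\sigma_0/p)\E kv_k'$, so \eqref{eq:K} gives
\[
\sigma_0-\E GT_0\le\sigma_0\E(1-kv_k')\le\tfrac32C_0\sigma_0^2/p .
\]
Since $p\ge1/2$ and $\alpha_0,\sigma_0\le\rho$, the right side of \eqref{eq:mix} is at least $W_0+a(2\alpha_0-C\rho^2)$ for a universal $C$. Now $\rho^2=O(\delta^{-2})$, so for large $\delta$ this is at least $W_0>\sigma_0^2/\delta\ge\E\sigma^2/\delta$.
\end{proof}

Let $\Pi$ be the set of laws of $(\alpha,\sigma,b,G,V)$ in which $|V|\le1$ and $(\alpha,\sigma)\in\Omega_\rho$ is independent of $(b,G)$. It is convex and weakly compact. For bounded Lipschitz functions $F(v,b)$ that are odd in $v$, define
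\[
\mathcal L(\pi,F)=\E_\pi\big[(bV-\alpha b-\sigma G)^2-\sigma^2/\delta+b^2(V-1)F(V,b)\big].
\]
This is affine in each argument. It is continuous in $\pi$ because the law of $(b,G)$ is fixed. The supremum over $F$ is infinite unless $V$ is calibrated given $b$. By Lemma~\ref{l:mix} and compactness, $\min_\pi\sup_F\mathcal L>0$.

Sion's minimax theorem now gives one $F$ with $\min_\pi\mathcal L(\pi,F)>0$. In particular, for all $(\alpha,\sigma)\in\Omega_\rho$,
\begin{equation}\label{eq:dual}
\E\min_{|v|\le1}\big[(bv-\alpha b-\sigma G)^2+b^2(v-1)F(v,b)\big]>\sigma^2/\delta .
\end{equation}
Extend $F$ to $|v|>1$ by
\[
F(v,b)=F(\sgn v,b)+L(|v|-1)\sgn v.
\]
As $L\uparrow\infty$, the minimum over $v\in\R$ increases to the minimum over $|v|\le1$. For $L\ge1$ it is at least $-C_Fb^2$, and its mean is continuous in $(\alpha,\sigma)$. By monotone convergence and compactness, one finite $L$ makes \eqref{eq:dual} hold throughout $\Omega_\rho$ with the minimum taken over $\R$.

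Set $\psi(t,b)=bF(t/b,b)$, which is odd and uniformly Lipschitz in $t$. For $t=sv$ we have $\psi(t,b)(t-s)=b^2(v-1)F(v,b)$. Lemma~\ref{l:gordon} with $\Lambda=1$ shows that, whp, $\langle g(z),z-x\rangle\ge c$ for all $z$ with coordinates in $\Omega_\rho$.

By Lipschitz continuity in $z$, the same $\psi$ gives the bound $c/2$ on $\Omega_{\rho'}$ for all $\rho'$ near $\rho$. Finitely many such neighborhoods cover $[1-r,2C_1/\delta]$. On this range $\|g(z)\|$ is bounded and $1/2\le\|z-x\|\le1$, so both inequalities in \eqref{eq:rc} hold. \qed

\end{document}
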